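# Rounds versus Queries in the Reconstruction of Noisy Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents holds a hidden bit. A query on a set of agents returns the sum of their bits after every bit has passed through a noisy channel. Queries are slow, so they are made in parallel rounds. We determine, up to constant factors and for every $r$, how many queries exact reconstruction takes in $r$ rounds.

For the Z-channel and a constant fraction of ones, the answer is $n\ln^{(\lceil 2r/3\rceil)}n$, where $\ln^{(s)}$ is the $s$-fold iterated logarithm. Thus every third round is worthless, and a linear number of queries requires $\frac32\ln^*n-O(1)$ rounds. We extend this to a classification of all finite channels with any number of hidden states. Exactly four trade-offs occur, and the zero pattern of the channel decides between them. The lower bounds hold for arbitrary pools and unlimited computation.

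**Index Terms.** Pooled Data, Random Noise, Adaptivity, Round Complexity, Switching Method

## I. Introduction

In the pooled data problem, $k$ out of $n$ agents hold the bit one and the others hold zero. A query node measures a set of agents, called its *pool*, and reports the sum of their bits. The task is to recover all bits from few queries.

Hahn-Klimroth and Kaaser [1] studied this problem in the *noisy channel model*. Whenever a query reads an agent, a one is read as zero with probability $p$, and a zero is read as one with probability $q$. The case $q=0$ is the *Z-channel*. It describes, for instance, a positive sample that occasionally fails to contribute to a pool.

In a laboratory or on a GPU cluster, waiting for a query takes much longer than decoding. For this reason [1] makes all queries in a single round. In the *linear regime* $k\sim\zeta n$, their bounds are of order $n\ln n$, whereas $O(n/\ln n)$ queries suffice without noise. In the *sublinear regime* $k\sim n^\theta$, their bounds are of order $k\ln n$ for the Z-channel and $n\ln n$ otherwise. Here $\zeta,\theta\in(0,1)$ are constants.

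How much of this cost is caused by the noise, and how much by the restriction to one round? What does each further round buy? We answer both questions.

### A. Our Contribution

Let $\ln^{(0)}n=n$ and $\ln^{(s+1)}n=\max\{1,\ln\ln^{(s)}n\}$. Let $\ln^*n$ be the least $s$ with $\ln^{(s)}n=1$.

We say that the *$r$-round query complexity* is $\Theta(g)$ if there are constants $c,C>0$ such that the following holds for every sequence $r=r(n)\ge1$. Some $r$-round algorithm with at most $Cg$ queries recovers all hidden states with high probability (w.h.p.), and none with at most $cg$ queries does. The constants do not depend on $r$.

We write Z for the case $q=0$ and GNC for the general noisy channel with $q>0$.

**Theorem 1 (Noisy Channel Model).** *Fix $p>0$ and $q\ge0$ with $p+q<1$. The $r$-round query complexity is as follows.*

| | Z | GNC |
|---|---|---|
| Linear regime | $\Theta\big(n\ln^{(\lceil 2r/3\rceil)}n\big)$ | $\Theta(n\ln n)$ |
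| Sublinear regime | $\Theta(k\ln n)$ | $\Theta(n\ln n)$ |

In three of the four cases, no amount of adaptivity improves the orders in [1]. The remaining case is our main result. For $r=1,\dots,6$, the number of queries per agent has order
$$\ln n,\quad \ln^{(2)}n,\quad \ln^{(2)}n,\quad \ln^{(3)}n,\quad \ln^{(4)}n,\quad \ln^{(4)}n .$$

In the general pooled data problem, an agent has one of $d$ states and a query returns a histogram. We allow each read of an agent in state $a$ to produce a symbol from an arbitrary distribution $W_a$.

**Theorem 2 (Arbitrary Channels).** *Fix $d\ge2$ distinct distributions $W_1,\dots,W_d$ on a finite alphabet. In the linear regime, the $r$-round query complexity is*

1. *$\Theta(n/\ln n)$ if their supports are pairwise disjoint;*
2. *$\Theta(n\ln^{(r)}n)$ if two supports intersect, but none is contained in another;*
3. *$\Theta(n\ln^{(\lceil 2r/3\rceil)}n)$ if the supports are distinct and one is contained in another;*
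4. *$\Theta(n\ln n)$ if two supports are equal.*

*Remark.* Our algorithm for the Z-channel only uses whether a result is nonzero. Hence the same trade-off holds for Boolean group testing with dilution noise [2].

The factor $2/3$ has a simple explanation. With $o(\ln n)$ queries per agent, a one is accepted on the strength of a certificate, namely a result that would be impossible without it. Once the missing ones are rare, only large pools find them cheaply. A certificate from a large pool is unreliable, because an undiscovered one may be responsible for it. So ones must first be located and then certified, and these two tasks can overlap only in part. The main work is to prove that no design avoids this delay.

### B. Related Work

Without noise, $\Theta(n/\ln n)$ queries are necessary and sufficient in the linear regime [3]–[5]. Histogram queries were studied in [6], and Scarlett and Cevher [7] showed that noise can raise their non-adaptive complexity substantially.

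The closest work after [1] is by Li, Sangwan, Li and Mazumdar [8]. They treat the Z-channel in one round and in the sublinear regime. Their lower bound of order $k\ln(n/k)$ assumes that the pools typically contain $\Omega(k)$ ones. Theorem 1 removes this assumption and allows adaptivity.

For Boolean group testing with two-sided noise on the test outcome, Hintze et al. [9] found the exact adaptive and non-adaptive thresholds in the linear regime. Both have order $n\ln n$. Scarlett [10] studied the sublinear regime, and our Lemma 7 uses a change of measure like the one in his converse. Marcussen, Mossel and Sandon [11] consider one-sided noise on queries to single variables.

Iterated logarithms occur in the round trade-offs for noisy OR [12], for finding the most biased coins [13], and for sparse set disjointness [14]. We use the familiar schedule in which the number of repetitions grows exponentially from one stage to the next. In [12], [13] a query concerns at most two items, whereas one pooled query can couple all agents. We know of no earlier round trade-off for noisy pooled data, and of no earlier problem with the rate $2r/3$.

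Three further ideas are borrowed. Our screening step is a form of the noisy COMP decoder [15]. Lemma 6 is a dependence balance argument in the sense of Hekstra and Willems [16]. Lemma 10 adapts the switching method of combinatorial enumeration [17].

## II. Model

Let $V$ be the set of agents. The ground truth $\sigma$ is uniform among all assignments with a given, known number of agents in each state. For bits, we identify an assignment with its set of ones. We write $x+i$ and $x-i$ for adding and removing agent $i$.

In each round, an algorithm chooses a family of pools based on the results of the earlier rounds. Its bound on the number of queries must hold in every execution.

Pools are sets, as in [8], whereas the random design of [1] uses multi-sets. Our theorems remain true for multiplicities bounded by a constant $M$, since such a query is the sum of $M$ set queries. Some bound is needed, as otherwise a single query could average the noise away.

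### A. Noisy Channel Model

All reads are independent given $\sigma$. Suppose that a pool contains $X$ ones and $\bar X$ zeros. Its result is the sum of independent $\mathrm{Bin}(X,1-p)$ and $\mathrm{Bin}(\bar X,q)$ variables.

In the Z-channel we say that a read of a one is *lost* with probability $p$. The *symmetric channel* has $p=q<1/2$.

### B. Arbitrary Channels

Every agent $i$ in the pool produces an independent symbol with law $W_{\sigma_i}$, and the query returns the histogram of these symbols. In the linear regime, the fraction of agents in each state tends to a positive constant.

The basic example for case 2 of Theorem 2 is the *erasure channel*. Here every read of a bit is lost with probability $p$. The query returns independent counts $Y\sim\mathrm{Bin}(X,1-p)$ and $\bar Y\sim\mathrm{Bin}(\bar X,1-p)$.

## III. Algorithms

We describe the algorithm in a slightly more general setting. A read of a one produces a *signal* with probability at least $w>0$, and a read of a zero never does. A query is *positive* if one of its reads produces a signal. For the Z-channel, $w=1-p$.

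Let $s=\lceil 2r/3\rceil$. By leaving rounds unused we may assume $s<\ln^*n$, which changes $\ln^{(s)}n$ by a factor of at most $e$. Put
$$\lambda_j=\ln^{(s-j)}n,\qquad u_j=n/\lambda_j^2\qquad(0\le j\le s-1).$$
Thus $\lambda_{j+1}=e^{\lambda_j}$ and $\lambda_{s-1}=\ln n$. For a large constant $C$, we use two procedures, each taking one round.

- **Read$(A,j)$.** Query each agent of $A$ on its own $\lceil C\lambda_j\rceil$ times. *Accept* it as a one if some query is positive.
- **Screen$(A,j)$.** In each of $\lceil C\lambda_j\rceil$ independent repetitions, let every agent of $A$ independently join one of $\lceil4u_j/w\rceil$ pools uniformly at random. Return the agents whose pool is positive in at least a $w/2$ fraction of the repetitions.

Below, $U$ always denotes the set of agents not yet accepted.

> **Algorithm 1: Locate and Certify**
>
> 1. Read$(V,0)$. If $s=1$, output the accepted agents and stop. Otherwise set $j\leftarrow1$.
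> 2. While $j\le s-3$, spend three rounds:
>    - $A\leftarrow$ Screen$(U,j)$.
>    - In parallel, Read$(A,j)$ and $A'\leftarrow$ Screen$(U\setminus A,j+1)$.
>    - Read$((A\cap U)\cup A',j+1)$, and set $j\leftarrow j+2$.
> 3. If $j=s-2$, spend two rounds: $A\leftarrow$ Screen$(U,j)$, then Read$(A,j)$.
> 4. Output the accepted agents together with Screen$(U,s-1)$.

The algorithm takes one round if $s=1$, it takes $3u+2$ rounds if $s=2u+2$, and it takes $3u+4$ rounds if $s=2u+3$. This is at most $r$ in each case. It is fully distributed: an agent chooses its pools and its output from the results of its own queries.

## IV. Analysis

### A. Preliminaries

All lower bounds for noisy channels reduce to three binary channels.

**Lemma 3.** *Consider two states $a,b$, regarded as zero and one. For a suitable constant noise parameter, a query on agents in these states can be simulated by one query in*

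1. *the erasure channel, if the supports of $W_a$ and $W_b$ intersect;*
2. *the Z-channel, if $\operatorname{supp}W_a\subseteq\operatorname{supp}W_b$;*
3. *the symmetric channel, if the supports are equal.*

*Proof.* In each case take $p>0$ small enough that the distributions below are nonnegative.

For (1), let $o$ be a common symbol. Replace each lost read by $o$. Replace each surviving read of a state $c\in\{a,b\}$ by a sample from $(W_c-p\delta_o)/(1-p)$.

For (2), replace each observed zero by a sample from $W_a$, and each observed one by a sample from $(W_b-pW_a)/(1-p)$.

For (3), replace each observed zero by a sample from $((1-p)W_a-pW_b)/(1-2p)$, and treat observed ones symmetrically.

These replacements need only the query result and the size of the pool. ∎

If $d>2$, we reveal the positions of all other states and simulate their reads. What remains is a uniform binary instance on $\Theta(n)$ agents. By fixing its coins, we also assume in all lower bounds that the algorithm is deterministic.

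### B. Achievability

**Lemma 4.** *Each of the following numbers is stochastically dominated by $\mathrm{Bin}(n,e^{-10\lambda_j})$:*

- *the number of ones in $A$ that Read$(A,j)$ does not accept;*
- *the number of ones in $A$ that Screen$(A,j)$ does not return;*
- *the number of zeros that Screen$(A,j)$ returns, provided that $A$ has at most $u_j$ ones.*

*Proof.* A one is accepted or returned whenever at least a $w/2$ fraction of its own reads produce a signal. These events are independent across agents. By the Chernoff bound, each fails with probability at most $e^{-10\lambda_j}$ if $C$ is large.

For the last claim, condition on the pools and reads of the ones. In each repetition at most a $w/4$ fraction of the pools is positive. The zeros choose their pools independently, so the Chernoff bound applies again. ∎

**Lemma 5.** *W.h.p., Algorithm 1 outputs exactly the ones and makes $O(n\ln^{(s)}n)$ queries.*

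*Proof.* For $j\le s-2$, the binomial variable in Lemma 4 has mean $n/\lambda_{j+1}^{10}$. It exceeds $u_{j+1}/2$ with probability $\exp(-\Omega(n/\ln^2n))$. For $j=s-1$, it is nonzero with probability at most $n^{-9}$. There are $O(\ln^*n)$ calls, so we may assume that none of these events occurs.

We show that $U$ has at most $u_j$ ones whenever the counter reaches $j$. This holds after step 1.

In step 2, the set $A$ has at most $2u_j$ agents, of which at most $u_{j+1}/2$ are zeros. Moreover, $U\setminus A$ has at most $u_{j+1}/2$ ones. After the second round, each of $A\cap U$ and $A'$ therefore has at most $u_{j+1}$ agents. At most $u_{j+2}/2$ ones of $U$ lie outside these two sets, and the third round misses at most $u_{j+2}/2$ ones inside them. This proves the invariant.

In the same way, step 3 leaves at most $u_{s-1}$ ones. Hence the last call makes no error.

Step 1 costs $O(n\lambda_0)$ queries. For each $j\ge1$ there are at most two calls with parameter $j$, and each costs $O(n/\lambda_j)$. Finally, $\sum_j1/\lambda_j=O(1)$. ∎

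Aborting when the budget is exceeded makes the query bound hold in every execution.

### C. Bounds for Any Number of Rounds

**Lemma 6.** *In either regime, reconstruction w.h.p. over the erasure channel needs $\Omega(\ln\binom nk)$ queries.*

*Proof.* Consider one query, conditioned on all earlier results. Write $\operatorname{Ent}X=\mathbb E[X\ln(X/\mathbb EX)]$.

Comparing $Y$ with $\mathrm{Poi}((1-p)\mathbb EX)$ and using (A2) from the appendix gives
$$I(X;Y)\le\ln(e/\sqrt p)+(1-p)\operatorname{Ent}X .$$
Let $X'=\mathbb E[X\mid Y,\bar Y]$ and $\hat X=(Y+1)/(1-p)$. Then
$$\operatorname{Ent}X-\operatorname{Ent}X'=\mathbb E\Big[X\ln\frac X{X'}\Big]\le\mathbb E\Big[X\ln\frac X{\hat X}\Big]+\mathbb E[\hat X-X]\le\frac1{1-p}.$$
The first inequality uses $\ln v\le v-1$. The second uses Jensen's inequality and (A1). The same bounds hold for $\bar X$.

By the log-sum inequality, $\operatorname{Ent}X'+\operatorname{Ent}\bar X'\le\sum_iI(\sigma_i;Y,\bar Y)$. Since $Y$ and $\bar Y$ are independent given $\sigma$,
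$$I(\sigma;Y,\bar Y)\le I(X;Y)+I(\bar X;\bar Y)\le O(1)+(1-p)\sum_iI(\sigma_i;Y,\bar Y).$$
By the chain rule, the information that $m$ queries give about $\sigma$ is at most
$$O(m)+(1-p)\sum_iH(\sigma_i)=O(m)+(1-p+o(1))\ln\tbinom nk .$$
Fano's inequality requires it to be at least $(1-o(1))\ln\binom nk$. ∎

**Lemma 7.** *In either regime, reconstruction w.h.p. over the symmetric channel needs $\Omega(n\ln n)$ queries.*

*Proof.* Let $i$ be a zero in a pool $S$. We compare the results on the inputs $\sigma$ and $\sigma+i$.

View each other read as being replaced by a fair coin with probability $2p$. Condition on the set of replaced reads, and let $N$ be its size. Let $\beta_y$ be the mass function of $\mathrm{Bin}(N+1,1/2)$, and put $v=y/(N+1)$. Up to a common shift, the two laws are
$$2\beta_y\big((1-p)(1-v)+pv\big)\quad\text{and}\quad2\beta_y\big(p(1-v)+(1-p)v\big).$$
Their $\chi^2$-divergence is at most $\frac2p\sum_y\beta_y(1-2v)^2=\frac2{p(N+1)}$. By convexity and (A1), the unconditional relative entropy is at most $1/(p^2|S|)$.

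Now choose $i$ uniformly among all zeros. By the chain rule, the average relative entropy between the executions on $\sigma$ and $\sigma+i$ is at most $m/(p^2(n-k))$.

The first execution outputs $\sigma$ with probability at least $1/2$. The second does so with probability at most $1/(k+1)$, because given the set $\sigma+i$, the agent $i$ is uniform in it. Data processing yields
$$\frac m{p^2(n-k)}\ge\frac12\ln(k+1)-\ln2 .\qquad∎$$

### D. Costs, Loads and Switchings

In Sections D–F we have $k\sim\zeta n$, with $n$ large. The algorithm makes at most $m=nL$ queries, where $1\le L\le\ln n$. Implied constants depend only on $p$ and $\zeta$. We work with the Z-channel unless stated otherwise.

The *transcript at time $j$* consists of the pools $S_t$ and results $Y_t$ of the first $j$ rounds. It determines the pools of round $j+1$. For a set $x\subseteq V$ of any size, let $f(x)$ be the probability of this transcript on input $x$. For fixed $x$, the sum of $f(x)$ over all transcripts is at most one. We call $x$ *feasible* if $f(x)>0$.

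For feasible $x$, put $X_t=|S_t\cap x|$ and $E_t=X_t-Y_t$. A query is *clean* if $E_t=0$, and a one is *certified* if it lies in a clean query. These notions depend on $x$, so the algorithm need not know which ones are certified.

For every agent $i$ define
$$h_i(x)=\sum_{t:\,i\in S_t}\frac1{1+E_t},\qquad \ell_i(x)=\sum_{t:\,i\in S_t}\ln\frac{p(1+X_t)}{1+E_t},$$
where both sums range over the first $j$ rounds. The *cost* and the *load* of $i$ are
$$c_i(x)=h_i(x)+|\ell_i(x)|,\qquad z_i(x)=\sum_{t\text{ in round }j+1:\ i\in S_t}\frac1{1+X_t}.$$
The cost measures what the past has revealed about $i$. The load measures the attention that $i$ receives in the next round. We omit the argument when $x=\sigma$.

Two facts are immediate. Agent $i$ lies in at most $c_i$ clean queries, and
$$\sum_{i\in\sigma}z_i\le m.\tag{1}$$

**Lemma 8 (Stability).** *Let $x$ be feasible, and let $x'\supseteq x$ have at most $g$ further elements. For every agent $i$,*
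$$c_i(x')\le(g+1)c_i(x),\qquad c_i(x)\le(g+1)^2c_i(x'),\qquad z_i(x')\le z_i(x)\le(g+1)z_i(x').$$
*If $i$ is a zero of $x$, then $f(x+i)\ge e^{-c_i(x)}f(x)$. If $i$ is an uncertified one of $x$, then $f(x-i)\ge e^{-4c_i(x)}f(x)$.*

*Proof.* Passing to $x'$ increases $X_t$ and $E_t$ by the same amount, which is at most $g$. This gives the claim on loads, and also
$$h_i(x')\le h_i(x)\le(g+1)h_i(x'),\qquad|\ell_i(x')-\ell_i(x)|\le g\,h_i(x).$$
The claims on costs follow.

Since $f(x)=\prod_t\binom{X_t}{Y_t}(1-p)^{Y_t}p^{E_t}$, we have $f(x+i)=e^{\ell_i(x)}f(x)$ for a zero $i$. If $i$ is an uncertified one, then $x-i$ is feasible. Apply the identity to $x-i$ and use $c_i(x-i)\le4c_i(x)$. ∎

A pool without ones puts load 1 on each of its members, however many there are. So (1) has no direct analogue for zeros. The next lemma replaces it.

**Lemma 9 (Load).** *For any binary channel, let $\rho_i=f(\sigma+i)/f(\sigma)$. At every time,*
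$$\mathbb E\sum_{i\notin\sigma}\rho_iz_i\le\frac{mn}k .$$
*At the final time,*
$$\mathbb E\Big[\mathbf 1\{\text{the output is }\sigma\}\sum_{i\notin\sigma}\rho_i\Big]\le\frac nk .$$

*Proof.* Let $S$ be any set determined by the transcript. Substituting $x'=x+i$ gives
$$\mathbb E\sum_{i\in S\setminus\sigma}\frac{\rho_i}{1+|S\cap\sigma|}\le\binom nk^{-1}\sum_{\text{transcripts}}\ \sum_{|x'|=k+1}\ \sum_{i\in S\cap x'}\frac{f(x')}{|S\cap x'|}\le\frac{\binom n{k+1}}{\binom nk}\le\frac nk .$$
For the first claim, sum over the pools of the next round, padding with empty pools. For the second, take $S$ to be the complement of the output. ∎

**Lemma 10 (Switching).** *Let $\mathcal E$ be an event determined by $\sigma$ and the transcript at a fixed time, and let $1\le g\le\ln n$. Suppose that:*

- *every outcome in $\mathcal E$ has at least $\alpha$ moves, each keeping the transcript and replacing $\sigma$ by some $x'$ with $f(x')\ge f(\sigma)/\beta$ and $\big||x'|-k\big|\le g$;*
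- *for every transcript, each $x'$ is the target of at most $\gamma$ of these moves.*

*Then $\mathbb P(\mathcal E)\le e^{O(g)}\beta\gamma/\alpha$.*

*Proof.* Summing $f(\sigma)\le\beta f(x')$ over all moves gives
$$\alpha\binom nk\mathbb P(\mathcal E)\le\beta\gamma\sum_{|k'-k|\le g}\binom n{k'}\le\beta\gamma\, e^{O(g)}\binom nk .\qquad∎$$

**Lemma 11 (Fresh Noise).** *There is a constant $C_0\ge1$ such that the following holds for $y\ge1$, conditionally on $\sigma$ and the current transcript.*

*(a) An agent of load at most $y$ gains more than $C_0y$ in cost during the next round with probability at most $3e^{-2y}$. Hence, for a set $U$ of such agents, with probability at least $1-3e^{-y}$ this happens to at most $|U|e^{-y}$ of them.*

*(b) Let $U$ be a set of ones of load at most $y$, with $|U|e^{-C_0y}\ge n^{0.9}$. With probability $1-O(n^{-1/2})$, at least $|U|e^{-C_0y}$ of them lie in no clean query of the next round.*

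*Proof.* The variables $E_t\sim\mathrm{Bin}(X_t,p)$ of the next round are independent. Put $\xi_t=p(1+X_t)/(1+E_t)$. By (A1) and the inequality $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E\xi_t\le1,\qquad\mathbb E\xi_t^{-1}\le1+\frac1{p(1+X_t)},\qquad\mathbb Ee^{1/(1+E_t)}\le1+\frac2{p(1+X_t)}.$$
So the increments of $\ell_i$, $-\ell_i$ and $h_i$ each have exponential moment at most $e^{2y/p}$. Markov's inequality gives both parts of (a) for $C_0\ge4/p+4$.

For (b), a query containing a member of $U$ has $X_t\ge1$, so
$$-\ln\big(1-(1-p)^{X_t}\big)=O\big(1/(1+X_t)\big).$$
Let $N$ count the members of $U$ that avoid all clean queries of the round. For large $C_0$ we get $\mathbb EN\ge2|U|e^{-C_0y}$. Whether query $t$ is clean affects $N$ by at most $X_t$. By (A3),
$$\operatorname{Var}N\le\sum_t(1-p)^{X_t}X_t^2=O(m).$$
Chebyshev's inequality completes the proof. ∎

### E. One Round

Let $\mathcal Z_j(b)$ be the event that, at time $j$, at least $ne^{-b}$ zeros have cost at most $b$. This event becomes weaker as $b$ grows.

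For the erasure channel we modify the definition. The second count $\bar Y$ is a Z-channel result for the complement of $\sigma$. It defines a second cost $\bar c_i$, a second load $\bar z_i$, and a notion of certified zeros. In this channel, $\mathcal Z_j(b)$ requires at least $ne^{-b}$ uncertified zeros with $c_i+\bar c_i\le b$.

The likelihood in the erasure channel is a product of two Z-channel likelihoods. So in both channels, Lemma 8 shows that
$$\rho_i\ge e^{-4b}\quad\text{for every zero counted by }\mathcal Z_j(b).\tag{2}$$

Put $F(b)=Le^{7b}$, and let $b_0$ be a sufficiently large constant. Implied constants do not depend on $b_0$. In the next two proofs, we call an event *negligible* if it has probability $O(e^{-b})$.

**Lemma 12.** *Let $b\ge b_0$ and $F(b)\le(\ln n)/100$. For both the Z-channel and the erasure channel,*
$$\mathbb P\big(\mathcal Z_j(b)\setminus\mathcal Z_{j+1}(F(b))\big)=O(e^{-b}).$$

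*Proof.* Consider the Z-channel first. By Lemmas 8 and 9, the zeros of cost at most $b$ have expected total load $O(e^bnL)$. Outside a negligible event, at most $ne^{-b}/4$ of them have load above $Le^{3b}$. Apply Lemma 11(a) to the others. On $\mathcal Z_j(b)$, outside a negligible event,
$$\text{at time }j+1,\text{ at least }ne^{-b}/2\text{ zeros have cost at most }Le^{4b}.\tag{3}$$
This implies $\mathcal Z_{j+1}(F(b))$.

For the erasure channel, put $y=Le^{6b}$. Bound the loads $z_i$ by (2) and Lemma 9, and the loads $\bar z_i$ by (1). On $\mathcal Z_j(b)$, outside a negligible event, a set $U$ of at least $ne^{-b}/2$ of the counted zeros has both loads at most $y$.

Outside a further negligible event, Lemma 11 gives two conclusions. By (b), applied to the second count, at least $|U|e^{-C_0y}$ members of $U$ remain uncertified. By (a), with $2C_0y$ in place of $y$, at most $2|U|e^{-2C_0y}$ members gain more than $2C_0^2y$ in either cost. Thus $\mathcal Z_{j+1}(b')$ holds for some $b'=O(y)$, and $b'\le F(b)$ because $b_0$ is large. ∎

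### F. Three Rounds

The next lemma is the heart of the paper. It shows that in the Z-channel, three rounds apply $F$ only twice.

**Lemma 13.** *Let $b\ge b_0$ and $F(F(b))\le(\ln n)/100$. For the Z-channel,*
$$\mathbb P\big(\mathcal Z_j(b)\setminus\mathcal Z_{j+3}(F(F(b)))\big)=O(e^{-b}).$$

The idea is that after round $j+2$, many ones have only certificates that a few undiscovered ones would invalidate. There are too many of them for round $j+3$ to concentrate on. A switching shows that ones whose certificates really are invalid escape attention as well.

*Proof.* Set
$$B=Le^{4b},\qquad T=e^{4B}p^{-B},\qquad R=T^2 .$$
Since $b_0$ is large, $R^6\le F(F(b))\le(\ln n)/100$. In particular, $ne^{-R^6}\ge n^{0.99}$.

A query with $X$ ones is clean with probability $(1-p)^X$. Hence, outside a negligible event,
$$\text{every clean query made so far contains }O(\ln n)\text{ ones.}\tag{4}$$
We work on $\mathcal Z_j(b)$ and discard a bounded number of negligible events. In each use of Lemma 10, the event $\mathcal E$ includes (4) and the properties established up to that time.

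*Step 1: At time $j+1$, many ones are about to be pooled with zeros of low cost.*

Call agent $i$ *$\tau$-light* in $x$ if $c_i(x)\le\tau B$ and $z_i(x)\le\tau T$. By Lemma 8, a $\tau$-light agent is $4\tau$-light in any feasible assignment that differs in one bit.

By Lemmas 8 and 9, outside a negligible event, the zeros of cost at most $B$ have total load at most $e^{2B}nL$. Together with (3), this leaves at least $ne^{-b}/4$ zeros that are $1$-light.

Let $G_\tau(x)$ be the set of uncertified $\tau$-light ones $i$ of $x$ for which at most $B$ pools of round $j+2$ contain $i$ but no $\tau$-light zero. We claim that
$$|G_{16}(\sigma)|\ge ne^{-3B}\tag{5}$$
outside a negligible event.

Suppose that (5) fails. At most $m/B=ne^{-4b}$ agents are the only $1$-light zero in more than $B$ pools of round $j+2$. For every other $1$-light zero $i$, define the move $\sigma\to\sigma+i$. There are at least $ne^{-b}/8$ such moves, and each has likelihood ratio at least $e^{-B}$.

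After the move, every past query containing $i$ has $E_t\ge1$, so $i$ is uncertified. Every $1$-light agent of $\sigma$ is $4$-light in $\sigma+i$. Therefore $i\in G_4(\sigma+i)$.

Conversely, every $4$-light agent of $\sigma+i$ is $16$-light in $\sigma$. So any other member of $G_4(\sigma+i)$ belongs to $G_{16}(\sigma)$, unless it is certified in $\sigma$. In that case it shares a clean query with $i$. There are at most $B$ such queries, so (4) gives
$$|G_4(\sigma+i)|\le|G_{16}(\sigma)|+O(\ln^2n)\le2ne^{-3B}.$$
A move into $x'$ is determined by its agent $i\in G_4(x')$. Lemma 10 now bounds the probability by $O(e^{B-3B+b})$, which proves the claim.

*Step 2: At time $j+2$, there are many decoys.*

Condition on $\sigma$ and the transcript at time $j+1$, and write $G=G_{16}(\sigma)$. In each pool of round $j+2$ that contains a $16$-light zero, fix one such zero and call it the *helper* of the pool.

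At time $j+2$, call a one $i$ a *decoy* if $c_i\le R$ and every clean query containing $i$ has both of the following properties:

- it contains at most $R$ ones;
- it contains a zero of cost at most $R$.

For $i\in G$, let $\mathcal D_i$ be the event that all reads of $i$ in pools of round $j+2$ without a helper are lost. These events are independent, and each has probability at least $p^B$. By (5) and the Chernoff bound, at least $|G|p^B/2$ of them occur, outside a negligible event.

Call $i\in G$ *spoiled* if at least one of the following happens in round $j+2$:

- the cost of $i$ ends above $R$;
- a pool containing $i$ and at most $T$ ones has a helper whose cost ends above $R$;
- a pool containing $i$ and more than $T$ ones is clean.

The load of $i$ is at most $16T$, so at most $16T(T+1)$ pools matter for the second item. Also $16B+16C_0T\le R$. By Lemma 11(a) with $y=16T$, agent $i$ is therefore spoiled with probability at most
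$$\big(1+16T(T+1)\big)\,3e^{-32T}+16T\max_{X>T}(1+X)(1-p)^X\le1/T .$$
By Markov's inequality, more than $|G|p^B/4$ agents are spoiled with probability at most $4e^{-4B}$.

If $\mathcal D_i$ occurs and $i$ is not spoiled, then $i$ is a decoy. Indeed, $i$ was uncertified at time $j+1$, so every clean query containing it belongs to round $j+2$, and by $\mathcal D_i$ it has a helper.

This gives at least $|G|p^B/4\ge2n/T$ decoys. By (1), at most $nL/R\le n/T$ ones have load above $R$ for round $j+3$. Hence
$$\text{at time }j+2,\text{ at least }n/R\text{ decoys have load at most }R.\tag{6}$$

*Step 3: At time $j+2$, many uncertified ones have small load.*

Let $Q_\tau(x)$ be the set of uncertified ones of $x$ whose cost and load are both at most $\tau$. We claim that
$$|Q_{8R^4}(\sigma)|\ge ne^{-R^5}\tag{7}$$
outside a negligible event.

Suppose that (7) fails. For each decoy $i$ in (6), form a set $J$ by choosing a zero of cost at most $R$ from every clean query containing $i$. Then $|J|\le c_i\le R$. Define the move $\sigma\to x'=\sigma\cup J$, labelled by $i$. The set $J$ may be empty.

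Adding the members of $J$ one at a time, Lemma 8 gives $f(x')\ge e^{-R^3}f(\sigma)$. No query containing $i$ is clean in $x'$, so Lemma 8 also gives $i\in Q_{2R^2}(x')$.

We count the moves into a given target $x'$, starting with their labels. By Lemma 8, each member of $Q_{2R^2}(x')$ lies in $Q_{8R^4}(\sigma)$, or in $J$, or in a query that is clean in $\sigma$ and meets $J$. There are at most $R^2$ such queries. By (4), the number of possible labels is at most
$$|Q_{2R^2}(x')|\le|Q_{8R^4}(\sigma)|+O(\ln^3n)\le2ne^{-R^5}.$$

Given $x'$ and the label $i$, the set $J$ consists of ones of $x'$ that lie in past queries containing $i$ with $X_t(x')\le2R$. Each such query contributes at least $1/(2R+1)$ to $h_i(x')\le2R^2$. So there are at most $6R^3$ of them, and together they contain at most $12R^4$ ones. This leaves at most $2^{12R^4}$ choices for $J$, and $J$ determines $\sigma$.

Lemma 10 bounds the probability by
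$$e^{O(R)}\cdot e^{R^3}\cdot2ne^{-R^5}2^{12R^4}\cdot\frac Rn=O(e^{-R}),$$
which proves the claim.

This is where one exponential is saved. For a set of the size in (7), inequality (1) alone would only bound the typical load by $Le^{R^5}$.

*Step 4: At time $j+3$, many zeros have low cost.*

Apply Lemma 11 to $Q_{8R^4}(\sigma)$, using part (b) with $y=R^5$ and part (a) with $y=2C_0R^5$. Outside a negligible event, at time $j+3$ there are at least $ne^{-D}$ uncertified ones of cost at most $D$, where $D=\Theta(R^5)$.

Suppose that $\mathcal Z_{j+3}(8D)$ fails. For each such one $i$, define the move $\sigma\to\sigma-i$. By Lemma 8, its likelihood ratio is at least $e^{-4D}$, and $i$ is a zero of cost at most $4D$ in $\sigma-i$.

Every other zero of cost at most $4D$ in $\sigma-i$ is a zero of cost at most $8D$ in $\sigma$. So each target receives at most $ne^{-8D}+1\le2ne^{-8D}$ moves. Lemma 10 bounds the probability by $O(e^{-3D})$.

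Since $8D\le R^6\le F(F(b))$, the lemma follows. ∎

### G. Proofs of the Theorems

**Corollary 14.** *In the linear regime, reconstruction w.h.p. in $r$ rounds needs $\Omega(n\ln^{(s)}n)$ queries, where $s=r$ for the erasure channel and $s=\lceil2r/3\rceil$ for the Z-channel.*

*Proof.* Put $c=e^{-7b_0}/100$ and $L=c\ln^{(s)}n$. If $L<1$, the claim follows from the bound $\Omega(n)$ given by Lemmas 3 and 6. Otherwise, consider an algorithm with at most $nL$ queries, and define $b_{l+1}=F(b_l)$.

We have $100b_1=\ln^{(s)}n$. For $l\ge1$ we have $L\le b_l$, and therefore
$$100b_{l+1}\le100b_le^{7b_l}\le e^{100b_l}.$$
Since $\ln^{(s)}n>1$, it follows that $b_s\le(\ln n)/100$.

The event $\mathcal Z_0(b_0)$ holds surely. For the erasure channel, apply Lemma 12 in each of the $r$ rounds. For the Z-channel, write $r=3u+v$ with $v\in\{0,1,2\}$, so that $s=2u+v$. Apply Lemma 13 $u$ times and then Lemma 12 $v$ times.

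In both cases $\mathcal Z_r(b_s)$ fails with probability $O(\sum_le^{-b_l})$, which is at most $1/4$ for large $b_0$. On $\mathcal Z_r(b_s)$, inequality (2) gives
$$\sum_{i\notin\sigma}\rho_i\ge ne^{-5b_s}\ge n^{0.9}.$$
By the second part of Lemma 9, the algorithm succeeds with probability at most $1/4+o(1)$. ∎

*Proof of Theorem 2.* In case 1, each result reveals the true histogram of the states in the pool. By [4], [5], there is a family of $O(n/\ln n)$ sets whose intersection sizes with any subset of $V$ determine that subset. Querying this family recovers all states in one round. Conversely, a result has entropy $O(\ln n)$ and $\sigma$ has entropy $\Theta(n)$, so Fano's inequality gives the lower bound.

The lower bounds in cases 2–4 follow from Lemma 3, Corollary 14 and Lemma 7. It remains to give the algorithms. Let $w$ be the least positive entry of the channel.

In case 2, define $\lambda_j$ and $u_j$ as in Section III, with $s=\min\{r,\ln^*n-1\}$. In round $j+1$, query each unresolved agent on its own $\lceil C\lambda_j\rceil$ times. An agent is resolved once the set of symbols it has produced equals the support of some state. This state is its own, since no support is contained in another.

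Each agent remains unresolved with probability at most $e^{-10\lambda_j}$, independently of the others. As in Lemma 5, w.h.p. at most $u_j$ agents remain after round $j<s$, and none remain after round $s$. The total cost is $O(n\lambda_0)$.

In case 3, run one copy of Algorithm 1 for each symbol, all in parallel. In the copy for symbol $o$, the signal is $o$ and the ones are the agents that can produce it. By Lemma 5, this finds the support of every agent's distribution, which determines its state.

In case 4, query each agent on its own $O(\ln n)$ times, and choose the distribution $W_a$ closest to its empirical distribution. The Chernoff bound and a union bound show that this is correct w.h.p. ∎

*Proof of Theorem 1.* The linear regime is covered by cases 3 and 4 of Theorem 2.

In the sublinear regime, the lower bounds follow from Lemmas 3, 6 and 7. For $q>0$, the algorithm of case 4 gives the upper bound. For $q=0$, run Screen once on $V$, with $k$ in place of $u_j$ and $\ln n$ in place of $\lambda_j$. It makes $O(k\ln n)$ queries, and the proof of Lemma 4 shows that it makes no error w.h.p. ∎

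## V. Conclusion

In the linear regime, the value of adaptivity for noisy pooled data is decided by which misreadings are possible. Their probabilities affect only the constants. If the supports are disjoint, or if two are equal, one round attains the optimal order. In all other cases, further rounds reduce the cost from order $n\ln n$ to order $n$. This takes about $\ln^*n$ rounds when no support contains another, and about $\frac32\ln^*n$ rounds otherwise.

We have not determined the leading constants in cases 2 and 3. In particular, it is open how large a constant factor the third round saves for the Z-channel. Another open problem is the trade-off for sparsities between the two regimes, such as $k=n/\ln n$.

## Appendix

**(A1)** If $N\sim\mathrm{Bin}(x,\pi)$ with $\pi>0$, then
$$\mathbb E\frac1{1+N}=\frac{1-(1-\pi)^{x+1}}{\pi(x+1)}\le\frac1{\pi(x+1)}.$$

**(A2)** The relative entropy of $\mathrm{Bin}(x,1-p)$ with respect to $\mathrm{Poi}((1-p)x)$ is at most $\ln(e/\sqrt p)$.

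This is trivial for $x=0$. For $x\ge1$, the ratio of the two mass functions at $y$ equals
$$\frac{\mathbb P(\mathrm{Poi}(px)=x-y)}{\mathbb P(\mathrm{Poi}(x)=x)}.$$
By Stirling's bounds, the numerator is at most $1/\sqrt{px}$ and the denominator is at least $1/(e\sqrt x)$.

**(A3)** Let $N$ be a function of independent $\mathrm{Bernoulli}(\pi_t)$ variables, and suppose that changing variable $t$ changes $N$ by at most $d_t$. The Efron–Stein inequality gives $\operatorname{Var}N\le\sum_t\pi_td_t^2$.
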